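# Fairness-Aware Learning with Unlearnable Probability Ratios: Minimax Generalization Dependency for Arbitrary Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

*Fairness-aware learning* seeks an accurate predictor whose output depends little on a sensitive feature, even on unseen samples. Fukuchi and Sakuma measured this dependency by an $f$-divergence. They bounded it under the assumption that the optimal critic, a function of the probability ratio, has norm at most $a$ in a reproducing kernel Hilbert space. Their bound can be of order $a/\sqrt n$, so it needs $a^2$ samples, as many as learning the ratio.

We show that fairness can be guaranteed with polynomially fewer samples, and we determine the optimal rate. Suppose that the learner competes with the hypotheses of dependency at most $\eta$ in a class of log-size $d\le\min\{n,a\sqrt n\}$. For every smooth $f$-divergence, the best possible guarantee on the dependency is, up to constant and logarithmic factors,
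$$
\eta+\Big(\frac{a^2d}{n^2}\Big)^{1/3}+\frac a{\sqrt n}\Big(\sqrt\eta+\Big(\frac dn\Big)^{1/4}\Big).
$$
The upper bound holds for every bounded kernel and for arbitrary sensitive features and outputs, with no spectral or moment condition. The lower bound holds for all learners, including randomized and improper ones. At fixed accuracy, the sample complexity is $\tilde\Theta(d+d^{1/3}a^{4/3}+\eta a^2)$. For finite classes of classifiers, polynomially many calls to a cost-sensitive learning oracle attain it.

## 1 Introduction

A predictor used for hiring or lending should not base its decisions on sensitive information about the applicant. Following Fukuchi and Sakuma [11], we call this information the *viewpoint* $V$. It is often rich: age, residence, ancestry and their intersections can make every applicant in the training set unique. A predictor $f$ may then look fair on the training set and still depend on $V$ in the population. The quantity to control is the *generalization dependency* $D_\phi(f)$, an $f$-divergence between the joint law of $(V,f(X))$ and the product of its marginals.

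Some structure is needed to control it. Fukuchi and Sakuma assumed that the probability ratio $r$ between the two laws is bounded and that the *critic* $\partial\phi(r)$ has norm at most $a$ in a reproducing kernel Hilbert space (RKHS). They bounded $D_\phi(f)$ by an empirical divergence, plus $a$ times an empirical maximum mean discrepancy (MMD), plus $O(n^{-1/2})$. They stressed that fairness requires only a one-sided bound, which might therefore escape the complexity of the critics.

That complexity remains in the MMD term. Take the kernel $k(z,z')=\mathbf 1\{z=z'\}$, let the sampled viewpoints be distinct, and let $f(X)$ be an independent fair coin. Each sampled viewpoint, paired with the label it did not receive, has empirical product mass about $1/(2n)$ and no empirical joint mass. The MMD term is thus at least about $a/(2\sqrt n)$, although the dependency is zero. The bound is vacuous when $n\ll a^2$. In that regime the ratio cannot be learned either, since it may take unrelated values on order $a^2$ groups, most of them unseen.

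This leaves open the question behind their analysis. Is it cheaper to guarantee fairness than to learn the probability ratio, and by how much?

**Our contributions.**

First, we construct a new upper confidence bound on the dependency (Theorem 1 and Corollary 1). It multiplies the term $a/\sqrt n$ by roughly $\sqrt{D_\phi(f)}+(d/n)^{1/4}$. For fair hypotheses it stays informative up to $a\approx n^{3/4}/d^{1/4}$, although critics of norm $\sqrt n$ can already fit arbitrary signs on the sample. The constants do not depend on the kernel, the distribution or the output space.

Second, we determine the minimax generalization dependency of fairness-aware learning, jointly in $n$, $a$, $d$ and $\eta$, up to constant and logarithmic factors (Theorems 3 and 4). The learner does not need to know $a$. Against exactly fair competitors, the cost of the critics falls from $a^2$ to $d^{1/3}a^{4/3}$ samples.

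Third, we show that the saving is compatible with efficient optimization. For a finite class of classifiers, $O(n^2)$ calls to an unconstrained cost-sensitive learner suffice (Theorem 2).

## 2 Related Works

Guarantees for fairness on unseen samples usually come from uniform convergence. Agarwal et al. [1] treat finitely many groups. Kearns et al. [15] treat a class of subgroups, using a sample larger than its VC dimension. Information-theoretic bounds for finite viewpoints appear in [17, 26], and dependency penalties for continuous viewpoints in [19, 22]. Shi et al. [24] obtain finite-sample tests for trade-off functions when the witness class has VC dimension below the sample size. The variational estimator of Nguyen et al. [21], on which [11] builds, estimates a divergence by learning the ratio. The bound of [11] is proved for a fixed hypothesis, whereas learning requires one that holds for many hypotheses at once.

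The closest results concern testing one pair of distributions on $K$ symbols. Closeness can be tested with $\Theta(K^{2/3})$ samples [2, 6]. Diakonikolas et al. [8] found the dependence on the confidence, and Canonne et al. [5] the dependence on the tolerance. Our exponents agree with theirs when $K$ is replaced by $a^2$. Our upper bound thus says that, up to logarithms, no kernel is harder than the discrete one. Monteiro Paes et al. [20] test the fairness of a fixed model on many groups. Kong and Valiant [16] estimate explained variance from sublinearly many samples under covariance and moment conditions.

Whitened kernel tests go back to Harchaoui et al. [13]. Hagrass et al. [12] proved their optimality under spectral conditions, for signals at eigenvalues that the sample can resolve. Our main regime, $a\gg\sqrt n$, lies below that resolution. There, whitening acts as an operator version of the flattening of Diakonikolas and Kane [9].

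We borrow several other tools. The product of two independent mean embeddings is used in [23]. Lemma 1 adapts the PAC-Bayesian margin argument of [18], and Lemma 2 is the rounding and minimax argument of robust mean estimation [7, 10]. The priors in our lower bound use the heavy and light symbols of [2, 6] and moment matching as in [25].

## 3 Problem Formulation

An example consists of an input $X=(V,W)$ and a target $Y$. A hypothesis $f\in\mathcal F$ maps inputs to an output space $\mathcal Y$. The viewpoint space $\mathcal V$ and the output space are arbitrary. The risk is $R(f)=\mathbb E\,\ell(Y,f(X))$ with $\ell\in[0,1]$, and $R_n$ denotes the empirical risk. We write $\nu[g]=\int g\,d\nu$ and assume the usual measurability conditions.

### 3.1 Dependency Measures and Critics

Let $Q_f$ be the law of $(V,f(X))$, let $P_f$ be the product of its marginals, and put $\mu_f=(P_f+Q_f)/2$. Let $\phi:(0,\infty)\to\mathbb R$ be convex, with $\phi(1)=0$ and $\phi(u)\ge\alpha(u-1)^2/(u+1)$ for some $\alpha>0$. The dependency of $f$ is
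$$
D_\phi(f)=Q_f[\phi(r_f)],\qquad r_f=dP_f/dQ_f,
$$
with the usual convention for singular parts. It dominates the Le Cam divergence:
$$
\Delta(f):=\frac12\int\frac{(dP_f-dQ_f)^2}{dP_f+dQ_f}\le\frac{D_\phi(f)}{2\alpha}.\tag{1}
$$

Let $k$ be any kernel on $\mathcal V\times\mathcal Y$ with $k(z,z)\le1$, separable RKHS $\mathcal H$ and feature map $\Phi$. Fix $0<c_\ell<1<c_u$. The following is the assumption of [11].

**Assumption 1.** For every $f\in\mathcal F$, we have $P_f\ll Q_f$, and there is $g_f\in\mathcal H$ with $\|g_f\|\le a$ such that $c_\ell\le r_f\le c_u$ and $g_f\in\partial\phi(r_f)$ almost surely.

We call $\phi$ *smooth* if it has a Lipschitz derivative on $[c_\ell,c_u]$. The KL, squared Hellinger and $\chi^2$ divergences are smooth. The total variation distance, $\phi(u)=|u-1|$, is allowed but is not smooth. The positive constants $C$ and $c$ may change from line to line and depend only on $\phi$, $c_\ell$ and $c_u$.

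### 3.2 The Learning Task

Given $\eta\in[0,1]$, the learner must be nearly as accurate as every hypothesis in
$$
\mathcal F_\eta=\{f\in\mathcal F:D_\phi(f)\le\eta\},
$$
which we assume to be nonempty. Subject to this, its dependency should be as small as possible.

Let $\Pi(N)$ be the largest number of output patterns of $\mathcal F$ on $N$ inputs. For a failure probability $\delta\in(0,1)$, put
$$
d=\log\frac{\Pi(2n)\log n}{\delta},\qquad s=\sqrt{d/n}.
$$
We always have $\Pi\le|\mathcal F|$, and $\log\Pi(2n)=O(\mathrm{VC}(\mathcal F)\log n)$ for binary classes. We assume $n\ge16$ and $d\le n$. Our algorithms use $7n$ examples, which affects only the constants.

## 4 Divergence Estimation

### 4.1 A Whitened and Filtered Mean Discrepancy

Fix $f$. From two independent inputs $X,X'$ and a fair sign $\xi$, form
$$
Z=\begin{cases}(V',f(X))&\text{if }\xi=+1,\\(V,f(X))&\text{if }\xi=-1.\end{cases}
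$$
Then $Z\sim\mu_f$, and
$$
\mathbb E[\xi g(Z)]=\tfrac12\big(P_f[g]-Q_f[g]\big),\qquad \mathbb E\big[\mathbb E[\xi\mid Z]^2\big]=\Delta(f).\tag{2}
$$
Take three independent blocks $I_0,I_1,I_2$, each of $n$ such pairs. Let
$$
\kappa_0=\frac{\log^2n}{n},\qquad\mathcal K=\{\kappa_0,2\kappa_0,4\kappa_0,\dots\}\cap(0,1].
$$
For each $\kappa\in\mathcal K$ we perform three steps.

1. *Whiten.* Put $M=\kappa I+\frac1n\sum_{i\in I_0}\Phi(Z_i)\otimes\Phi(Z_i)$ and $\Psi=M^{-1/2}\Phi$.

2. *Filter.* For $j=1,2$, using only the $Z_i$, choose weights $\omega_i\in[0,1]$ that minimize
$$
\Big\|\frac1n\sum_{i\in I_j}\omega_i\Psi(Z_i)\otimes\Psi(Z_i)\Big\|_{\rm op}+\frac1d\sum_{i\in I_j}(1-\omega_i).\tag{3}
$$
Put $\hat m_j=\frac1n\sum_{i\in I_j}\omega_i\xi_i\Psi(Z_i)$.

3. *Multiply.* Return
$$
S_\kappa(f)=|\langle\hat m_1,\hat m_2\rangle|+s\|\hat m_1\|+s^2.
$$

Appendix A explains how to compute these quantities from Gram matrices.

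After whitening, the noise in $\hat m_j$ may have nearly constant norm, but its projection on any independent direction is only $O(s)$. The product therefore measures the squared norm of the mean to accuracy $s$, and the norm itself to accuracy $(d/n)^{1/4}$. The filter is needed because, for some of the many hypotheses, block $I_0$ will miss directions of large variance.

### 4.2 Analysis of Estimation Error

Let $\Sigma_f=\mu_f[\Phi\otimes\Phi]$ and $\mathcal N_f(\kappa)=\operatorname{tr}\Sigma_f(\Sigma_f+\kappa I)^{-1}\le1/\kappa$. The first theorem does not use Assumption 1.

**Theorem 1.** Let $\mathcal F_0\subseteq\mathcal F$ have at most $\Pi(2n)$ elements and be independent of the three blocks. With probability at least $1-\delta/2$, the following hold for all $f\in\mathcal F_0$ and $\kappa\in\mathcal K$.

(i) For every $g\in\mathcal H$ with $|g|\le1$ $\mu_f$-almost surely,
$$
\big(P_f[g]-Q_f[g]\big)^2\le C\,S_\kappa(f)\Big(\mu_f[g^2]+\kappa\|g\|^2+\frac dn\Big).
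$$

(ii) The statistic satisfies
$$
S_\kappa(f)\le C\Big(\Delta(f)+\frac{d+\sqrt{d\,\mathcal N_f(\kappa)}}n\Big).
$$

Part (i) says that the statistic controls every bounded critic. Part (ii) says that it is small for fair hypotheses and adapts to the spectrum. To state the consequence for $f$-divergences, define
$$
b(\eta)=\frac{a\log n}{\sqrt n}\Big(\sqrt\eta+\Big(\frac dn\Big)^{1/4}\Big),
$$
$$
\rho(\eta)=\eta+\frac dn+\Big(\frac{a^2d}{n^2}\Big)^{1/3}+b(\eta),\qquad
\tilde\rho(\eta)=\Big(\eta+\frac{d+a\sqrt d}n\Big)^{1/2}+b(\eta).
$$

**Corollary 1.** Under Assumption 1 and on the event of Theorem 1, every $f\in\mathcal F_0$ satisfies
$$
D_\phi(f)\le C\min_{\kappa\in\mathcal K}\sqrt{S_\kappa(f)(1+\kappa a^2)}\le C'\tilde\rho\big(D_\phi(f)\big).
$$
If $\phi$ is smooth, then also
$$
D_\phi(f)\le C\min_{\kappa\in\mathcal K}\Big(S_\kappa(f)+a\sqrt{\kappa S_\kappa(f)}\Big)\le C'\rho\big(D_\phi(f)\big).
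$$

The middle expressions are observable upper confidence bounds. All proofs are in Appendix C.

## 5 Fairness-Aware Learning with the Whitened Discrepancy

### 5.1 Algorithm

Using a separate block of $n$ inputs, select one hypothesis for each output pattern of $\mathcal F$, and call the resulting set $\mathcal F_0$. Put
$$
\tau_\eta(\kappa)=\eta+\frac dn+\frac1n\sqrt{\frac d\kappa}.
$$
Using the remaining examples, return a solution $f_n$ of
$$
\min_{f\in\mathcal F_0}R_n(f)\quad\text{subject to}\quad S_\kappa(f)\le C_0\tau_\eta(\kappa)\ \text{ for all }\kappa\in\mathcal K,\tag{4}
$$
where $C_0$ is a sufficiently large constant. The program does not involve $a$. When $\eta=0$ it does not involve $\phi$ either, so one predictor serves all divergences.

### 5.2 Optimization

Program (4) searches over $\mathcal F_0$. For classification we can replace the search by calls to a *cost-sensitive oracle*, which minimizes $\sum_i c_i(f(x_i))$ over $f\in\mathcal F$ for given inputs $x_i$ and costs $c_i:\mathcal Y\to\mathbb R$.

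Let $\mathcal Y$ and $\mathcal F$ be finite, and compute $d$ with $|\mathcal F|$ in place of $\Pi(2n)$. With $J$ uniform on $\mathcal Y$, replace the pair of Section 4.1 by
$$
Z=(V,J),\qquad\xi_f=\mathbf 1\{f(X')=J\}-\mathbf 1\{f(X)=J\},
$$
and take $\kappa=\kappa_0$. The whitening and the filter no longer depend on $f$. Hence $\hat m_j(f)$ extends linearly to randomized mixtures $h$ of hypotheses, and $B(h,h')=\langle\hat m_1(h),\hat m_2(h')\rangle$ is bilinear.

For each risk level $\varrho\in\{j/\sqrt n:0\le j\le\lceil\sqrt n\rceil\}$, start from any $h_0\in\mathcal F$ and run $\lceil n^{3/2}\rceil$ Frank–Wolfe steps [14]:
$$
f_t\in\arg\min_{f\in\mathcal F}\Big\{B(h_t,f)+n\,(R_n(h_t)-\varrho)_+R_n(f)\Big\},\qquad h_{t+1}=\frac{t\,h_t+2f_t}{t+2}.
$$
Each step is one oracle call. Return the last iterate $h$ of the lowest level at which
$$
B(h,h)+n\,(R_n(h)-\varrho)_+^2\le C_0(\eta+s).\tag{5}
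$$

**Theorem 2.** This procedure makes $O(n^2)$ oracle calls. With probability at least $1-\delta$, its output satisfies $R(h)\le R(h^*)+Cs$ for every mixture $h^*$ with $D_\phi(h^*)\le\eta$. Moreover, for all $g\in\mathcal H$ with $\sup|g|\le1$,
$$
|P_h[g]-Q_h[g]|\le C|\mathcal Y|\Big(\sqrt\eta+\Big(\frac dn\Big)^{1/4}\Big)\Big(1+\frac{\|g\|\log n}{\sqrt n}\Big).
$$

Suppose that $h$ has a critic of norm at most $a$ that is bounded by a constant. Inequality (8) below then gives $D_\phi(h)\le C|\mathcal Y|\,b(\eta)$ whenever $a\ge\sqrt n$. This is the regime in which the rate $a/\sqrt n$ gives no information.

## 6 Generalization Error Analysis

We now give the guarantee of program (4) and show that it is optimal.

**Theorem 3.** Under Assumption 1, with probability at least $1-\delta$, program (4) is feasible and
$$
R(f_n)\le\inf_{f\in\mathcal F_\eta}R(f)+C\sqrt{d/n},\qquad D_\phi(f_n)\le C\tilde\rho(\eta).
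$$
If $\phi$ is smooth, then also $D_\phi(f_n)\le C\rho(\eta)$.

In the next theorem the learner may output any randomized classifier, and that classifier may use the viewpoint. The learner is even allowed a constant excess risk.

**Theorem 4.** Let $\phi$ be smooth, $n\ge C$ and $\eta\in[0,1]$, and let $d$ be an integer with $1\le d\le\min\{n,a\sqrt n\}$. There are a kernel and a class of $2^d$ binary classifiers with the following property. For every learner using $n$ examples, there is a distribution satisfying Assumption 1, with $\mathcal F_\eta\ne\emptyset$, on which the output $h$ satisfies one of the following with probability at least $1/8$:

- its misclassification rate is at least $\min_{f\in\mathcal F_\eta}R(f)+c$;
- its dependency satisfies
$$
\eta+D_\phi(h)\ge c\min\Big\{1,\ \eta+\Big(\frac{a^2d}{n^2}\Big)^{1/3}+\frac{a\,d^{1/4}}{n^{3/4}}+\frac{a\sqrt\eta}{\sqrt n\log n}\Big\}.
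$$

For the total variation distance with $\eta=0$ and $d\le\min\{n,a^2/8\}$, the same holds with the bound
$$
D_\phi(h)\ge c\min\Big\{1,\ \frac{(a^2d)^{1/4}}{\sqrt n}+\frac{a\,d^{1/4}}{n^{3/4}}\Big\}.
$$

The condition $d\le a\sqrt n$ implies $d/n\le(a^2d/n^2)^{1/3}$, so Theorems 3 and 4 match up to constant and logarithmic factors. In particular, the KL, squared Hellinger and $\chi^2$ divergences have the same minimax rate up to these factors.

Fix a small target $\varepsilon$ for both the excess risk and the dependency, and let $\eta\le c\varepsilon$. For smooth $\phi$, the sample complexity is
$$
\tilde\Theta\big(d+d^{1/3}a^{4/3}+\eta a^2\big),
$$
where $d$ is the usual cost of learning. Tolerance is essentially free up to $\eta\approx(d/a^2)^{1/3}$. Beyond that point the cost grows linearly in $\eta$.

## 7 Conclusions

Under the assumptions of Fukuchi and Sakuma, fairness can be guaranteed long before the probability ratio can be learned, for every bounded kernel. We determined the optimal guarantee and gave an oracle-efficient learner for the regime $a\ge\sqrt n$.

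Three gaps remain. The bounds differ by logarithmic factors. The constant in front of $\eta$ is not one, so we do not determine the additive excess $D_\phi(f_n)-\eta$ when $\eta$ dominates the rate. For the total variation distance, we prove optimality only at $\eta=0$.

## References

[1] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. ICML, 2018.

[2] T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, P. White. Testing closeness of discrete distributions. J. ACM, 2013.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.

[4] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. COLT, 2022.

[6] S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA, 2014.

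[7] J. Depersin, G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. Ann. Statist., 2022.

[8] I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles, E. Price. Optimal testing of discrete distributions with high probability. STOC, 2021.

[9] I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. FOCS, 2016.

[10] I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS, 2020.

[11] K. Fukuchi, J. Sakuma. Fairness-aware learning with restriction of universal dependency using $f$-divergences. arXiv:1506.07721, 2015.

[12] O. Hagrass, B. Sriperumbudur, B. Li. Spectral regularized kernel two-sample tests. Ann. Statist., 2024.

[13] Z. Harchaoui, F. Bach, É. Moulines. Testing for homogeneity with kernel Fisher discriminant analysis. NIPS, 2007.

[14] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.

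[15] M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering. ICML, 2018.

[16] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.

[17] F. Laakom, H. Chen, J. Schmidhuber, Y. Bu. Fairness overfitting in machine learning: an information-theoretic perspective. arXiv:2506.07861, 2025.

[18] J. Langford, J. Shawe-Taylor. PAC-Bayes and margins. NIPS, 2002.

[19] J. Mary, C. Calauzènes, N. El Karoui. Fairness-aware learning for continuous attributes and treatments. ICML, 2019.

[20] L. Monteiro Paes, A. T. Suresh, A. Beutel, F. Calmon, A. Beirami. Multi-group fairness evaluation via conditional value-at-risk testing. arXiv:2312.03867, 2023.

[21] X. Nguyen, M. Wainwright, M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. IEEE Trans. Inf. Theory, 2010.

[22] A. Pérez-Suay et al. Fair kernel learning. ECML PKDD, 2017.

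[23] S. Shekhar, I. Kim, A. Ramdas. A permutation-free kernel two-sample test. NeurIPS, 2022.

[24] K. Shi, Q. Wang, C. Ma. When are trade-off functions testable from finite samples? arXiv:2605.10774, 2026.

[25] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.

[26] A. Zamani, P. Sadeghi, M. Skoglund. Information-theoretic generalization for adaptive learning under privacy and fairness constraints. arXiv:2611.30867, 2026.

## A Computation with Gram Matrices

Let $\mathbf K_0$ be the Gram matrix of block $I_0$, and let $\mathbf k(z)=(k(Z_i,z))_{i\in I_0}$. The Woodbury identity gives
$$
\langle\Psi(z),\Psi(z')\rangle=\kappa^{-1}\big(k(z,z')-\mathbf k(z)^\top(\mathbf K_0+n\kappa I)^{-1}\mathbf k(z')\big).
$$
Let $\mathbf G$ be the resulting Gram matrix of block $I_j$. The operator norm in (3) equals $\frac1n\|\mathbf G^{1/2}\operatorname{diag}(\omega)\mathbf G^{1/2}\|_{\rm op}$, so (3) is a semidefinite program of size $n$. The proofs only require it to be solved to a constant additive error.

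## B Standard Inequalities

We use the following facts. Here $\mu_n$ is the empirical measure of $n$ independent draws from $\mu$.

**Bernstein's and Bousquet's inequalities** [4]. Let a separable class of functions $F$ satisfy $|F|\le T$ and $\mu[F^2]\le v$. With probability at least $1-e^{-t}$, for $t\ge1$,
$$
\sup_F|(\mu_n-\mu)[F]|\le2\,\mathbb E\sup_F|(\mu_n-\mu)[F]|+C\big(\sqrt{vt/n}+Tt/n\big).
$$
For a single function, the expectation term can be omitted.

**Symmetrization and contraction** [4]. Let $F_e(z)=\psi_z(\langle e,\Psi(z)\rangle)$, where $\psi_z$ is $L(z)$-Lipschitz and $\psi_z(0)=0$. Then
$$
\mathbb E\sup_{\|e\|\le1}|(\mu_n-\mu)[F_e]|\le C\sqrt{\mu[L^2\|\Psi\|^2]/n}.
$$

**The $\varepsilon$-net theorem** [3]. Let a family of sets have growth function $\Pi'$, and let $\varepsilon n\ge8$. The probability that $n$ draws miss some member of mass above $\varepsilon$ is at most $2\Pi'(2n)2^{-\varepsilon n/2}$.

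## C Proofs

Put $T=1/s$. We say that an event is *likely* if it has probability at least $1-e^{-10d}$. Note that $d\ge1$ and $e^d\ge\log n$.

### C.1 Proof of Theorem 1

We need three lemmas. The first compares truncated second moments.

**Lemma 1.** It is likely that, for both orderings $(\nu,\nu')$ of $(\mu,\mu_n)$ and all $g\in\mathcal H$,
$$
\nu[g^2\wedge T^2]\le C\big(\nu'[g^2\wedge T^2]+\kappa_0\|g\|^2+1\big).
$$

*Proof.* Fix $t\in\{1,2,4,\dots\}$ with $t\le T$. There are at most $2\log n$ such values. Put $\sigma^2=t^2/(4\log n)$. For an orthonormal basis $(e_j)$ of $\mathcal H$ and independent standard normal variables $\zeta_j$, let $G=\sigma\sum_j\zeta_je_j$. The series converges almost surely at each point, and $G(z)\sim N(0,\sigma^2k(z,z))$. Shifting each $\zeta_j$ by $\langle g,e_j\rangle/\sigma$ turns $G$ into $g+G$. The shifted law has relative entropy $\|g\|^2/(2\sigma^2)$ with respect to the original.

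For any $[0,1]$-valued function $F$, we have $\mu[e^{-F}]\le e^{-\mu[F]/2}$ and $\mu[e^F]\le e^{2\mu[F]}$. Hence both
$$
\exp\big(n(\mu[F]/2-\mu_n[F])\big)\quad\text{and}\quad\exp\big(n(\mu_n[F]-2\mu[F])\big)
$$
have mean at most one. Take $F=\mathbf 1\{|G|>2t\}$, average over $G$, and apply Markov's inequality and the Donsker–Varadhan inequality. Write $F_g(z)=\Pr(|g(z)+G(z)|>2t)$. With probability at least $1-2e^{-13d}$, for all $g$ and both orderings,
$$
\nu[F_g]\le2\nu'[F_g]+\frac2n\Big(\frac{2\|g\|^2\log n}{t^2}+13d\Big).
$$
Since $\Pr(|G(z)|>t)\le1/n$, we have
$$
\tfrac12\mathbf 1\{|g|>3t\}\le F_g\le\mathbf 1\{|g|>t\}+1/n.
$$
Therefore
$$
t^2\nu(|g|>3t)\le4t^2\nu'(|g|>t)+C\frac{\|g\|^2\log n}{n}+C\frac{t^2}{T^2}.
$$
Sum over $t$, using the pointwise bounds
$$
g^2\wedge T^2\le9+36\sum_tt^2\mathbf 1\{|g|>3t\},\qquad\sum_tt^2\mathbf 1\{|g|>t\}\le\tfrac43(g^2\wedge T^2).
$$
This gives the inequality. The failure probability is at most $4e^{-13d}\log n\le e^{-10d}$. ∎

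The second lemma replaces a separate truncation in each direction by a single reweighting.

**Lemma 2.** Let $\nu$ be a probability measure and $\Psi$ a bounded map into $\mathcal H$. Suppose that $\nu[\langle e,\Psi\rangle^2\wedge T^2]\le A(1+\|e\|^2)$ for all $e\in\mathcal H$. Then some $[0,1]$-valued function $\omega$ satisfies
$$
\|\nu[\omega\,\Psi\otimes\Psi]\|_{\rm op}+T^2\nu[1-\omega]\le8A.
$$

*Proof.* Let $U\succeq0$ have trace one, and put $q=\langle\Psi,U\Psi\rangle$. If $e\sim N(0,U)$, then $\langle e,\Psi\rangle^2\ge q$ with probability at least $1/4$, and $\mathbb E\|e\|^2=1$. Averaging the hypothesis over $e$ gives
$$
\min_\omega\nu\big[\omega q+T^2(1-\omega)\big]=\nu[q\wedge T^2]\le8A.
$$
The expression being minimized is affine and continuous in each of $\omega$ and $U$. The functions $\omega$ form a weakly compact convex subset of $L^2(\nu)$. By the minimax theorem, one $\omega$ works for all $U$. ∎

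The third lemma analyzes the steps of Section 4.1 for any pair $(\xi,Z)$ with $|\xi|\le1$ and $Z\sim\mu$. Let $u(Z)=\mathbb E[\xi\mid Z]$, and let $\mathcal N(\kappa)$ be defined from $\Sigma=\mu[\Phi\otimes\Phi]$.

**Lemma 3.** Fix $\kappa\in\mathcal K$. With probability at least $1-6e^{-10d}$, there is a weight function $\omega$, determined by $\mu$ and $M$, such that $m=\mathbb E[\omega(Z)\xi\Psi(Z)]$ satisfies the following.

(a) $\|m\|^2\le C\mu[u^2]$.

(b) For all $g\in\mathcal H$ with $|g|\le1$ almost surely,
$$
|\mathbb E\,\xi g(Z)|\le C\|m\|\big(\mu[g^2]+\kappa\|g\|^2+s^2\big)^{1/2}+Cs^2.
$$

(c) $\|\hat m_1-m\|\le C\big(s+\sqrt{\mathcal N(\kappa)/n}\big)$.

(d) For a given second label $\xi'$ attached to the same $Z$, possibly $\xi'=\xi$,
$$
|\langle\hat m_1,\hat m_2'\rangle-\langle m,m'\rangle|\le Cs\big(\|\hat m_1\|+\|m'\|\big).
$$

Statements (a) and (b) hold for all labels simultaneously.

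*Proof.* Let $\mu_j$ be the empirical measure of block $I_j$, and assume the event of Lemma 1 for all three blocks. For $e\in\mathcal H$ put $g=M^{-1/2}e$. Then $g(z)=\langle e,\Psi(z)\rangle$ and $\|e\|^2=\mu_0[g^2]+\kappa\|g\|^2$. Apply Lemma 1 to pass from $\mu_0$ to $\mu$, and then from $\mu$ to $\mu_1$ and $\mu_2$. This gives
$$
\nu[\langle e,\Psi\rangle^2\wedge T^2]\le C(1+\|e\|^2)\qquad\text{for }\nu\in\{\mu,\mu_1,\mu_2\}.
$$
For $\nu=\mu$ this uses only block $I_0$. Lemma 2 provides a function $\omega$ with
$$
\|\mu[\omega\,\Psi\otimes\Psi]\|_{\rm op}\le C,\qquad\mu[1-\omega]\le Cs^2.\tag{6}
$$
Lemma 2 also shows that the minimum of (3) is at most $C$. Hence the sample weights satisfy (6) with $\mu_j$ in place of $\mu$.

*(a)* For a unit vector $e$, Cauchy–Schwarz and (6) give
$$
\langle e,m\rangle=\mu[\omega u\langle e,\Psi\rangle]\le C\mu[u^2]^{1/2}.
$$

*(b)* We have
$$
\mathbb E\,\xi g(Z)=\langle M^{1/2}g,m\rangle+\mu[(1-\omega)ug].
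$$
The last term is at most $Cs^2$ in absolute value. By separability, almost surely every such $g$ satisfies $|g|\le1$ at all sample points. Lemma 1 applied to $Tg$ then gives
$$
\|M^{1/2}g\|^2=\mu_0[g^2]+\kappa\|g\|^2\le C\big(\mu[g^2]+\kappa\|g\|^2+s^2\big).
$$

*(c)* From now on, regard $\mu$ and $\mu_j$ as laws of the pair $(\xi,Z)$. For $\|e\|\le1$ let $F_e=\xi\operatorname{clip}(\langle e,\Psi\rangle)$, where $\operatorname{clip}$ is the projection onto $[-T,T]$. For any weight $\omega\in[0,1]$,
$$
|\omega\xi\langle e,\Psi\rangle-F_e|\le\omega\langle e,\Psi\rangle^2/T+T(1-\omega).
$$
By (6) and its sample version,
$$
\big|\langle e,\hat m_j-m\rangle-(\mu_j-\mu)[F_e]\big|\le Cs\qquad\text{for all }\|e\|\le1.\tag{7}
$$
Condition on $I_0$. The functions $F_e$ are bounded by $T$ and have second moments at most $C$. Split $F_e=\omega F_e+(1-\omega)F_e$ and apply contraction to the first part:
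$$
\mathbb E\sup_e|(\mu_1-\mu)[F_e]|\le C\sqrt{\mu[\omega\|\Psi\|^2]/n}+2T\mu[1-\omega].
$$
Let $\Sigma_\omega=\mu[\omega\,\Phi\otimes\Phi]\preceq\Sigma$. By (6), $\Sigma_\omega\preceq CM$, and so $M\succeq c(\Sigma_\omega+\kappa I)$. Thus
$$
\mu[\omega\|\Psi\|^2]=\operatorname{tr}M^{-1}\Sigma_\omega\le C\operatorname{tr}\Sigma_\omega(\Sigma_\omega+\kappa I)^{-1}\le C\mathcal N(\kappa).
$$
Since $Td/n=s$, Bousquet's inequality and (7) prove (c) on a likely event.

*(d)* If $e$ does not depend on block $I_j$, Bernstein's inequality and (7) give $|\langle e,\hat m_j-m\rangle|\le Cs\|e\|$ on a likely event. The same holds for the label $\xi'$. Apply this to the two terms of
$$
\langle\hat m_1,\hat m_2'\rangle-\langle m,m'\rangle=\langle\hat m_1,\hat m_2'-m'\rangle+\langle\hat m_1-m,m'\rangle.
$$
In total we have used six likely events. ∎

*Proof of Theorem 1.* Apply Lemma 3 to every $f$ and $\kappa$. Since $|\mathcal K|\le2\log n$, the total failure probability is at most $12e^{-8d}\le\delta/2$. This bound even allows a union over pairs of hypotheses.

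By (d), $\|m\|^2\le CS_\kappa(f)+Cs\|m\|$, and hence $\|m\|^2+s^2\le CS_\kappa(f)$. Together with (b) and (2), this proves (i). By (d) and (c),
$$
S_\kappa(f)\le C\big(\|m\|^2+s^2+s\sqrt{\mathcal N_f(\kappa)/n}\big).
$$
Together with (a) and (2), this proves (ii). ∎

### C.2 Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* Write $D=D_\phi(f)$ and $S=S_\kappa(f)$. The subgradient inequality gives $\phi(r_f)\le g_f\,(r_f-1)$, so
$$
D\le P_f[g_f]-Q_f[g_f].\tag{8}
$$
Since $|g_f|\le C$ almost surely, Theorem 1(i) yields
$$
D^2\le CS\big(\mu_f[g_f^2]+\kappa a^2+s^2\big)\le CS(1+\kappa a^2).
$$
If $\phi'$ is $\beta$-Lipschitz on $[c_\ell,c_u]$, then $\phi'(1)=0$ and $\phi'(u)^2\le2\beta\phi(u)$ on that interval. Hence $\mu_f[g_f^2]\le CD$. Using $s^2\le S$ and solving the quadratic inequality gives $D\le C(S+a\sqrt{\kappa S})$.

By (1) and Theorem 1(ii), $S\le C\tau_D(\kappa)$. It remains to show that, for every $\eta\ge0$,
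$$
\min_{\kappa\in\mathcal K}\Big(\tau_\eta(\kappa)+a\sqrt{\kappa\tau_\eta(\kappa)}\Big)\le C\rho(\eta),\qquad
\min_{\kappa\in\mathcal K}\sqrt{\tau_\eta(\kappa)(1+\kappa a^2)}\le C\tilde\rho(\eta).\tag{9}
$$
Since $d\le n$, we have $a\sqrt{\kappa_0\tau_\eta(\kappa_0)}\le2b(\eta)$.

For the first inequality, let $\varepsilon=\eta+d/n+(a^2d/n^2)^{1/3}$, and take the largest grid point $\kappa\le\max\{\kappa_0,\varepsilon/a^2\}$. Then $\kappa\ge\frac12\min\{1,\varepsilon/a^2\}$, so $\tau_\eta(\kappa)\le C\varepsilon$. Either $\kappa a^2\le\varepsilon$ or $\kappa=\kappa_0$, and the inequality follows in both cases.

For the second, take the largest grid point $\kappa\le\max\{\kappa_0,a^{-2}\}$. Then $\tau_\eta(\kappa)\le C(\eta+(d+a\sqrt d)/n)$. Either $\kappa a^2\le1$ or $\kappa=\kappa_0$, and again the inequality follows. ∎

*Proof of Theorem 3.* The sets on which two hypotheses disagree have growth function at most $\Pi^2$. By the $\varepsilon$-net theorem, it is likely that every $f\in\mathcal F$ differs from its representative $f^\circ\in\mathcal F_0$ with probability at most $Cd/n$. On this event, $R(f^\circ)\le R(f)+Cd/n$. The total variation distances from $P_f$ to $P_{f^\circ}$ and from $Q_f$ to $Q_{f^\circ}$ are also at most $Cd/n$.

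The Le Cam divergence is within constant factors of the squared Hellinger distance. The triangle inequality for that distance gives $\Delta(f^\circ)\le C(\Delta(f)+d/n)$. By (1) and Theorem 1(ii), the representative of every $f\in\mathcal F_\eta$ is feasible in (4).

By Hoeffding's inequality, it is likely that $|R-R_n|\le Cs$ on $\mathcal F_0$. This proves the risk bound. The dependency bounds follow from the confidence bounds in Corollary 1, the constraints in (4), and (9). ∎

### C.3 Proof of Theorem 2

For the pair of Section 5.2, extended linearly to mixtures,
$$
\mathbb E\,\xi_hg(Z)=\frac{P_h[g]-Q_h[g]}{|\mathcal Y|},\qquad u_h(v,j)=\Pr(h(X)=j)-\Pr(h(X)=j\mid V=v).
$$
In particular $\mu[u_h^2]\le4\Delta(h)$.

Apply Lemma 3 to all pairs of hypotheses. The weight function is common to all of them, so $m(h)$ is linear in $h$. By (a) and (c), both $\|m(h)\|$ and $\|\hat m_1(h)\|$ are at most $C$. By (d) and bilinearity, all mixtures satisfy
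$$
|B(h,h')-\langle m(h),m(h')\rangle|\le Cs.\tag{10}
$$
It is also likely that $|R-R_n|\le Cs$ on $\mathcal F$, and hence on all mixtures.

Fix a level $\varrho$ and consider the convex function
$$
E(h)=\|m(h)\|^2+n(R_n(h)-\varrho)_+^2.
$$
Let $E^*$ be its minimum over mixtures. By (10), $f_t$ minimizes the linearization of $E$ at $h_t$ to within $Cs$. Along any segment between mixtures, the derivative of $E$ is $Cn$-Lipschitz. With $\gamma_t=2/(t+2)$, it follows that
$$
E(h_{t+1})-E^*\le(1-\gamma_t)(E(h_t)-E^*)+Cs\gamma_t+Cn\gamma_t^2.
$$
Induction gives $E(h_t)\le E^*+Cs+Cn/t$. The last iterate therefore has $E\le E^*+Cs$.

Let $h^*$ be a mixture with $D_\phi(h^*)\le\eta$. At the first level $\varrho\ge R_n(h^*)$, we have $E^*\le\|m(h^*)\|^2\le C\eta$. This level passes test (5) if $C_0$ is large enough. By (5) and (10), the output thus satisfies
$$
R_n(h)\le R_n(h^*)+C/\sqrt n,\qquad\|m(h)\|^2\le C(\eta+s).
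$$
The first inequality gives the risk bound. The second, with Lemma 3(b), gives the bound for critics. ∎

### C.4 Proof of Theorem 4

A lower bound for testing is not enough, because a learner may mix hypotheses or correct individual groups. The following construction rules out both.

Let $K$ be a multiple of $d$ and $\mathcal V=\{0,1,\dots,K\}$. Split the groups $1,\dots,K$ into $d$ equal parts. Let $W=(W_0,W_1)\in\{\pm1\}^2$, and let $Y$ be one of $W_0,W_1$, chosen by a fair coin. The class $\mathcal F$ consists of the $2^d$ rules that predict a fixed coordinate of $W$ on each part and predict $W_0$ on group $0$. Every such rule is Bayes optimal.

For a randomized classifier $h$, let $\theta_v(h)\in[-1,1]$ be its mean prediction in group $v$. Let $p_v=\Pr(V=v)$, $\lambda=n/K$ and $L=\lceil\log n\rceil$.

**Lemma 4.** There are absolute constants $c_0,c>0$ with the following property. Let $n$ be sufficiently large and $\gamma^2\le c_0$, and suppose that one of these conditions holds:

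- (A) $n^2\gamma^4\le c_0Kd$;
- (B) $\lambda\le1/10$ and $n^3\gamma^4\le c_0K^2d$;
- (C) $\lambda L^2\le1/10$.

Then, for every learner, there is a distribution with $p_0\ge c$ such that:

(i) $|\theta_v(f)|\le\gamma$ for all $f\in\mathcal F$ and all $v$.

(ii) Some $f^*\in\mathcal F$ has $\theta_v(f^*)=0$ for all $v$ under (A) or (B), and outside a set of mass $450\lambda L^2$ under (C).

(iii) With probability at least $1/8$, either $R(h)\ge R(f^*)+c$, or the groups with $|\theta_v(h)-\theta_0(h)|\ge\gamma/4$ have total mass at least $c$.

*Proof.* **The prior.** Each group receives an intensity $\lambda_v$ and biases $z_{v0},z_{v1}$, which determine
$$
p_v\propto\lambda_v,\qquad\Pr(W=w\mid V=v)=\tfrac14(1+z_{v0}w_0+z_{v1}w_1).
$$
A group is *biased in coordinate $i$* if $z_{vi}=\pm\gamma$ with an independent fair sign and the other bias is zero. Group $0$ has intensity $2n$ and no bias.

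Draw a fair bit $b_j$ for each part $j$, and then draw the groups independently. A group in part $j$ is *light* if it has intensity $\lambda$ and is biased in coordinate $b_j$.

Under (A), every group is light.

Under (B), a group is light with probability $1-\lambda$. Otherwise it has intensity $1$ and no bias.

Under (C), let $x_i=(i/L)^2$ for $1\le i\le L$, and let $\ell_i$ be the Lagrange polynomials of these nodes. Define the signed measure
$$
\sigma=\delta_\lambda-\sum_{i=1}^L\ell_i(\lambda)(\lambda/x_i)^2e^{x_i-\lambda}\delta_{x_i}.
$$
Draw the intensity from the normalization of $|\sigma|$. Bias the group in coordinate $b_j$ at positive atoms and in coordinate $1-b_j$ at negative atoms. Lagrange interpolation gives
$$
\int e^{-x}x^q\,d\sigma(x)=0\qquad(2\le q\le L+1).\tag{11}
$$
Since $0<\lambda<x_1$,
$$
|\ell_i(\lambda)|\le|\ell_i(0)|=\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le2.
$$
Consequently the atoms $x_i$ have total $|\sigma|$-mass at most $6(\lambda L^2)^2$ and first moment at most $9\lambda^2L^2$.

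In all cases, a group is light with probability at least $0.9$, and $\mathbb E\sum_{v\ge1}\lambda_v\le2n$. Property (i) always holds. Let $f^*$ predict $W_{1-b_j}$ on part $j$. By Markov's inequality, with probability at least $0.98$, property (ii) holds and $\sum_v\lambda_v\le202n$. Call such a distribution *typical*. It has $p_0\ge1/101$, and each of its light groups has mass at least $1/(202K)$.

**The bits are hidden.** Give the learner $\mathrm{Poisson}(\lambda_v)$ examples from each group. With probability at least $0.99$ there are at least $n$ in total. After shuffling, the first $n$ are independent draws from the distribution. The targets carry no information beyond $W$.

Consider $q$ observations from a biased group, averaged over its sign. Their $\chi^2$-divergence from $q$ unbiased observations is
$$
\chi_q=\tfrac12\big((1+\gamma^2)^q+(1-\gamma^2)^q\big)-1.
$$
Thus $\chi_0=\chi_1=0$ and $\chi_q\le2^q\gamma^4$. Compare the data of one group with the data obtained by deleting its bias. Under (A), we have $\lambda\gamma^2\le\sqrt{c_0}$, and the $\chi^2$-divergence is
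$$
\cosh(\lambda\gamma^2)-1\le\lambda^2\gamma^4\le c_0d/K.
$$
Under (B), it is at most
$$
\sum_{q\ge2}\frac{(\lambda^q/q!)^2}{\lambda e^{-1}/q!}\,\chi_q\le C\lambda^3\gamma^4\le Cc_0d/K.
$$
Under (C), compare the two values of $b_j$ directly. Counts $q\le1$ contribute nothing, and by (11) neither do counts $q\le L+1$. The total variation distance for one group is therefore at most
$$
\sum_{q>L+1}\frac1{q!}\int x^2\,d|\sigma|\le\frac{C\lambda^2}{L!}\le\frac{Cn}{K\,L!}.
$$

A part has $K/d$ groups, and $n/L!\to0$. In each case, the laws of the data of any set of groups under $b_j=0$ and $b_j=1$ are thus as close as we wish in total variation, provided that $c_0$ is small and $n$ is large.

Now fix a group $v$ in part $j$ and condition on its being light. The four values of $(b_j,\text{sign of }v)$ are equally likely. Under each of them, the data of $v$ have $\chi^2$-divergence $e^{\lambda\gamma^2}-1\le2\sqrt{c_0}$ from unbiased data. Hence we may assume that the four laws of the entire data are within $0.01$ of one another in total variation.

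**The learner fails on many groups.** Expand the mean prediction of $h$ at $(v,w)$ as
$$
\alpha_v+\beta_{v0}w_0+\beta_{v1}w_1+\alpha'_vw_0w_1.
$$
Then $\theta_v(h)=\alpha_v+z_{v0}\beta_{v0}+z_{v1}\beta_{v1}$ and $\theta_0(h)=\alpha_0$. On the two cells with $w_0=w_1$ the target is deterministic, and each cell has conditional probability at least $1/8$. The excess risk in group $v$ is therefore at least $(1-\beta_{v0}-\beta_{v1})/8$.

Call a light group *bad* if $\beta_{v0}+\beta_{v1}<1/2$ or $|\theta_v(h)-\theta_0(h)|\ge\gamma/4$. For every $h$, at least one of the four alternatives makes $v$ bad. Indeed, if $\beta_{v0}+\beta_{v1}\ge1/2$, then some $\beta_{vi}\ge1/4$, and one of the two numbers $|\alpha_v-\alpha_0\pm\gamma\beta_{vi}|$ is at least $\gamma/4$.

A light group is thus bad with probability at least $0.24$. The expected number of bad groups is at least $0.216K$, so there are at least $K/50$ of them with probability at least $0.196$. For a typical distribution, this implies the event in (iii). Removing atypical distributions and short samples costs at most $0.03$. Hence some typical distribution satisfies (iii). ∎

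*Proof of Theorem 4.* Use the kernel $k(z,z')=\mathbf 1\{z=z'\}$, and write $\bar\theta=\sum_vp_v\theta_v$. For $f\in\mathcal F$,
$$
r_f(v,y)=\frac{1+y\bar\theta}{1+y\theta_v},\qquad|r_f-1|\le2|\theta_v-\bar\theta|\le4\gamma.
$$

Suppose first that $\phi$ is smooth. For small $\gamma$, the ratio lies in $[c_\ell,c_u]$ and $\|g_f\|^2\le CK\gamma^2$. We have $D_\phi(f^*)=0$ under (A) and (B), and $D_\phi(f^*)\le C\gamma^2\lambda L^2$ under (C). On the second alternative in (iii), inequality (1) gives
$$
D_\phi(h)\ge c\sum_vp_v(\theta_v-\bar\theta)^2\ge c\,p_0\sum_vp_v(\theta_v-\theta_0)^2\ge c'\gamma^2.
$$

Given $\varepsilon\le1$ with $d\le a^2/\varepsilon$, choose a multiple $K$ of $d$ in $[10a^2/\varepsilon,20a^2/\varepsilon]$. Put $\gamma^2=c_1\varepsilon$ with $c_1$ small. Then Assumption 1 holds. We obtain the lower bound $c\varepsilon$ whenever one of (A), (B), (C) holds and $D_\phi(f^*)\le\eta$. It suffices to treat each term of the claimed bound separately and use the largest.

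1. Let $\varepsilon=\min\{1,(a^2d/n^2)^{1/3}\}$. The condition $d\le a\sqrt n$ gives $d\le a^2/\varepsilon$. Condition (A) holds because $n^2\gamma^4/(Kd)\le c_1^2n^2\varepsilon^3/(a^2d)\le c_1^2$.

2. Let $\varepsilon=\min\{1,a\,d^{1/4}n^{-3/4}\}$. If $\varepsilon>a^2/n$, then $\varepsilon^3\le a^2d/n^2$, and the first case already gives the bound. Otherwise $d\le n\le a^2/\varepsilon$ and $\lambda\le1/10$. Condition (B) holds because $n^3\gamma^4/(K^2d)\le c_1^2n^3\varepsilon^4/(a^4d)\le c_1^2$.

3. Let $\varepsilon=\min\{1,a\sqrt{\eta/n}/L\}$. If $\varepsilon\le\eta$, there is nothing to prove. Otherwise $a^2/\varepsilon\ge nL^2\ge d$ and $\lambda L^2\le\eta/(10\varepsilon)\le1/10$. Thus (C) holds, and $D_\phi(f^*)\le Cc_1\eta\le\eta$.

For the total variation distance, choose a multiple $K$ of $d$ in $[a^2/8,a^2/4]$. The critics take values in $[-1,1]$, so $\|g_f\|^2\le2(K+1)\le a^2$. The second alternative in (iii) now gives
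$$
D_\phi(h)=\sum_vp_v|\theta_v-\bar\theta|\ge p_0\sum_vp_v|\theta_v-\theta_0|\ge c\gamma.
$$
Condition (A) allows $\gamma^2=c_1\min\{1,\sqrt{Kd}/n\}$. If $K\ge10n$, condition (B) allows $\gamma^2=c_1\min\{1,K\sqrt d/n^{3/2}\}$. If $K<10n$, the latter value is at most a constant times the former. This proves the last claim. ∎
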